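# Sublinear convergence and instability of the greedy block nonlinear Bregman-Kaczmarz method on underdetermined systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate analysis of the averaging block nonlinear Bregman-Kaczmarz method assumes a tangential cone condition and a smooth penalty, whereas the method is applied to quadratic equations with the penalty $\lambda\|x\|_1+\frac12\|x\|_2^2$. It is shown that, for this penalty, linear convergence does not extend to underdetermined systems with a Lipschitz and uniformly surjective Jacobian. Three such systems are constructed for every greedy threshold $\theta\in(0,1)$ and every $\lambda>0$. On a quadratic system, the error has exact order $k^{-1/2}$ for an open set of starting points, although the limit is the unique sparsest solution. On a $C^{1,1}$ system, the unique sparsest solution is unstable. On a real analytic system, the iterates diverge from points with arbitrarily small residual. The examples apply to constant and adaptive stepsizes with any relaxation parameter in $(0,2)$. Two upper bounds for small initial residuals delimit these failures. Convergence is linear if $\lambda$ is small relative to the curvature and the dimensions. If all equations are used with a constant stepsize, the error is $O(k^{-1/2})$ for every $\lambda$, and this exponent is sharp.

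## 1 Introduction

Let a sparse vector be sought among the solutions of
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is differentiable. A standard model is
$$\min_x\ \varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad F(x)=0. \tag{1.2}$$
Here $\lambda\ge0$, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

For linear systems, the nonsmoothness of $\varphi$ does not prevent linear convergence, even when $m<n$. This was proved for the linearized Bregman iteration by Lai and Yin [10], for the randomized sparse Kaczmarz method by Schöpfer and Lorenz [11], and for its averaged version by Tondji and Lorenz [12].

For nonlinear systems, Jin and Wang [9] proved convergence with nonsmooth penalties under the tangential cone condition. Benning et al. [4] treated the full-gradient iteration under the Kurdyka-Łojasiewicz property. Gower, Lorenz and Winkler [6] introduced the nonlinear Bregman-Kaczmarz method, and Xiao, Gao and Yin [13] accelerated it by averaging over a greedily selected block. The linear rates derived from the tangential cone condition in [6, 13], and in the recent variants [2, 3], all use smoothness of $\varphi$. Those in [2, 3, 6] also assume a Jacobian of full column rank.

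The penalty (1.2) is not smooth, and an equation with curved level sets violates the componentwise cone condition. It is therefore natural to ask whether both hypotheses can be replaced by the classical assumption for underdetermined systems, namely a Lipschitz Jacobian of full row rank. This assumption suffices locally when $\lambda=0$, and it suffices for every $\lambda$ when $F$ is affine.

In this paper the question is answered in the negative. Let $L$ be the Lipschitz constant of $F'$, let $\gamma$ bound its smallest singular value from below, and let $\theta$ be the greedy threshold, with $\theta=0$ selecting all equations. For small initial residuals, the results are as follows.

| Setting | Behaviour | Theorems |
|---|---|---|
| $\lambda L\sqrt{mn}/\gamma$ small, any $\theta$ | linear convergence | 3.1 |
| any $\lambda>0$, $\theta=0$, constant stepsize | stable, with worst-case error of order $k^{-1/2}$ | 3.2, 4.3 |
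| any $\lambda>0$, $0<\theta<1$ | error of order $k^{-1/2}$ on a quadratic system | 4.1 |
| any $\lambda>0$, $0<\theta<1$ | instability on a $C^{1,1}$ system, divergence on an analytic system | 4.2, 4.4 |

Thus shrinkage and greedy selection are each locally stable, but their combination need not be. The examples rest on the fact that the greedy rule can make the residual rotate forever. The dual updates of the zero coordinates then cancel, so the columns that make the Jacobian surjective never become active. Spiralling trajectories are a familiar source of counterexamples for gradient and mirror descent [1, 5]. There the spiral is built into the objective or the mirror map. In the quadratic example below, it is produced by the selection rule.

Section 2 recalls the method. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 gives conclusions.

## 2 Averaging block nonlinear Bregman-Kaczmarz method

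Throughout, $\varphi$ is the function in (1.2). It is $1$-strongly convex, and $\nabla\varphi^*$ is the componentwise shrinkage $S_\lambda(v)=\operatorname{sign}(v)\max\{|v|-\lambda,0\}$. If $x=S_\lambda(x^*)$, then $x^*=x+\lambda\xi$, where $\|\xi\|_\infty\le1$ and $\xi_i=\operatorname{sign}(x_i)$ whenever $x_i\neq0$.

**Definition 2.1.** The Bregman distance from $x$ to $y$ with subgradient $x^*$ is
$$D^{x^*}_\varphi(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle=\tfrac12\|y-x\|^2+\lambda\big(\|y\|_1-\langle\xi,y\rangle\big). \tag{2.1}$$

With weights proportional to $\|\nabla F_i\|^2$, which is the choice analyzed in [13], the method takes the following form.

**Algorithm 1.** Given $x_0^*\in\mathbb R^n$ and $\theta\in[0,1]$, put $x_0=S_\lambda(x_0^*)$. For $k=0,1,\dots$:

1. Let $\mathcal I_k=\{i:\ F_i(x_k)^2\ge\theta\max_lF_l(x_k)^2\}$.
2. Let $x_{k+1}^*=x_k^*-t_kF'_{\mathcal I_k}(x_k)^TF_{\mathcal I_k}(x_k)$.
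3. Let $x_{k+1}=S_\lambda(x_{k+1}^*)$.

If a root is reached, the sequence is continued as a constant. Write $r_k=\|F(x_k)\|$ and $D_k(y)=D_\varphi^{x_k^*}(x_k,y)$. The stepsizes are assumed to satisfy
$$\frac{\alpha_-}{\|F'(x_k)\|_F^2}\le t_k\le\alpha_+\frac{\|F_{\mathcal I_k}(x_k)\|^2}{\|F'_{\mathcal I_k}(x_k)^TF_{\mathcal I_k}(x_k)\|^2} \tag{2.2}$$
for fixed $0<\alpha_-\le\alpha_+<2$, where $\|\cdot\|_F$ is the Frobenius norm. This covers both rules of [13]:

- the constant stepsize $t_k=\alpha/\|F'_{\mathcal I_k}(x_k)\|^2$, with $\alpha_\pm=\alpha$ (the Frobenius norm may also be used);
- the adaptive stepsize, which is the right-hand side of (2.2) with $\alpha_\pm=\delta$.

For comparison, the basic estimate of [13] is recalled.

**Theorem 2.1** ([13, Lemmas 3.5 and 3.6]). Let $F(\hat x)=0$. Suppose that, for some $\eta<\frac12$ and all $i,x,y$,
$$|F_i(x)-F_i(y)-\langle\nabla F_i(x),x-y\rangle|\le\eta|F_i(x)-F_i(y)|.$$
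Then either rule, with relaxation parameter $\alpha\in(0,2(1-\eta))$, gives
$$D_{k+1}(\hat x)\le D_k(\hat x)-\frac{2(1-\eta)\alpha-\alpha^2}{2}\,\frac{\|F_{\mathcal I_k}(x_k)\|^2}{\|F'_{\mathcal I_k}(x_k)\|^2}.$$

Here the cone condition is replaced by the following one.

**Definition 2.2.** Let $L,\gamma>0$. The map $F$ is *$(L,\gamma)$-regular* if $\|F'(x)-F'(y)\|\le L\|x-y\|$ and $F'(x)F'(x)^T\succeq\gamma^2I$ for all $x,y\in\mathbb R^n$.

**Remark 2.1.** For $s>0$, the map $\widetilde F(x)=F(sx)/s$ is $(sL,\gamma)$-regular. Dividing a run of Algorithm 1 for $(F,s\lambda)$ by $s$ gives a run for $(\widetilde F,\lambda)$. Hence an example that works for large $\lambda$ can be rescaled to any prescribed $\lambda>0$, such as the value $2$ used in [13].

## 3 Convergence analysis

Two lemmas are needed for the upper bounds. In this section $F$ is $(L,\gamma)$-regular and $\kappa=(2-\alpha_+)/4$. Let $\mathcal K(x)$ be the cone of vectors $y$ such that $x_iy_i\ge0$ for all $i$, and $y_i=0$ whenever $x_i=0$.

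**Lemma 3.1.**

(i) For every $x$ there is a root $y$ with $\|y-x\|\le\|F(x)\|/\gamma$.

(ii) For every $y$ and every $y'\in\mathcal K(x_k)$,
$$\tfrac12\|y-x_k\|^2\le D_k(y)\le\tfrac12\|y-x_k\|^2+2\lambda\sqrt n\,\|y-y'\|.$$

(iii) If $y$ is a root and $\frac L2\|x_k-y\|^2\le\kappa\|F_{\mathcal I_k}(x_k)\|$, then
$$D_{k+1}(y)\le D_k(y)-\kappa t_k\|F_{\mathcal I_k}(x_k)\|^2.$$

*Proof.* Part (i) is a form of Graves' theorem [7]. Solve $\dot y=-F'(y)^\dagger F(x)$ with $y(0)=x$. The speed is at most $\|F(x)\|/\gamma$ and $F(y(s))=(1-s)F(x)$, so $y(1)$ is the required root.

Part (ii) follows from (2.1), since $\|y'\|_1=\langle\xi,y'\rangle$.

For (iii), the $1$-smoothness of $\varphi^*$ gives, as in [13, Lemma 3.4],
$$D_{k+1}(y)\le D_k(y)+\langle x_{k+1}^*-x_k^*,x_k-y\rangle+\tfrac12\|x_{k+1}^*-x_k^*\|^2.$$
Also $\|F(x_k)-F'(x_k)(x_k-y)\|\le\frac L2\|x_k-y\|^2$. By (2.2), the last two terms of the recursion sum to at most $-t_k(1-\kappa-\alpha_+/2)\|F_{\mathcal I_k}(x_k)\|^2$, and $1-\kappa-\alpha_+/2=\kappa$. ∎

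Taking $y'=x_k$ shows that there is always a root $y$ with
$$\|y-x_k\|\le\frac{r_k}\gamma,\qquad D_k(y)\le\frac{r_k^2}{2\gamma^2}+\frac{2\lambda\sqrt n}{\gamma}r_k. \tag{3.1}$$

**Lemma 3.2** (Hoffman [8]). For a matrix $A$ and a polyhedral cone $\mathcal K$ there is a constant $C$ with the following property. For all $x,v\in\mathcal K$, some $y'\in\mathcal K$ satisfies $Ay'=Av$ and $\|y'-x\|\le C\|A(x-v)\|$.

### 3.1 Greedy blocks with a small shrinkage parameter

**Theorem 3.1.** Let $F$ be $(L,\gamma)$-regular, let $\theta\in[0,1]$, and suppose that
$$\Lambda:=\frac{\lambda L\sqrt{mn}}{\gamma}\le\frac{2-\alpha_+}{256}.$$
There are $r_*,C>0$, depending only on $L,\gamma,m,n,\alpha_+$, such that the following holds. If $r_0\le r_*$, then $\|x_k-x_0\|\le C\sqrt{r_0}$ for all $k$, and $x_k$ converges R-linearly to a root.

*Proof.* Put $\Delta_k=\min\{D_k(y):F(y)=0\}$ and $\Delta_*=\gamma^2\kappa^2/(4mL^2)$. By (3.1), a small $r_*$ ensures $\Delta_0\le\Delta_*$ and $\Delta_0=O(r_0)$.

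Suppose that $0<\Delta_j\le\Delta_*$. Every $k$ with $\Delta_k\ge\Delta_j/4$ satisfies
$$\kappa r_k\ge\sqrt m\,L\Delta_j. \tag{3.2}$$
Otherwise (3.1) and $\Lambda\le\kappa/64$ would give
$$\Delta_k\le\frac{mL^2\Delta_j^2}{2\gamma^2\kappa^2}+\frac{2\Lambda}{\kappa}\Delta_j\le\frac{\Delta_j}8+\frac{\Delta_j}{32}.$$

Let $y$ attain $\Delta_j$, and let $j'\le\infty$ be the first later index with $\Delta_{j'}<\Delta_j/4$. If $j\le k<j'$ and $D_k(y)\le\Delta_j$, then (3.2) yields
$$\tfrac L2\|x_k-y\|^2\le L\Delta_j\le\kappa r_k/\sqrt m\le\kappa\|F_{\mathcal I_k}(x_k)\|.$$
By induction, Lemma 3.1(iii) applies at all these indices. In particular,
$$\Delta_{j+1}\le\Delta_j-\kappa t_jr_j^2/m, \tag{3.3}$$
and $\|x_k-x_j\|\le2\sqrt{2\Delta_j}$ for $j\le k\le j'$. Repeating the argument from $j'$ and summing a geometric series gives
$$\|x_k-x_j\|\le4\sqrt{2\Delta_j}\qquad(k\ge j).$$
The iterates are therefore bounded, so $\inf_kt_k>0$. By (3.3) and (3.1), $r_k\to0$ and $\Delta_k\to0$. Hence $x_k$ converges to a root $x_\infty$, and $d_k=\|x_k-x_\infty\|$ satisfies $d_k^2\le32\Delta_k$.

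It remains to prove the rate. Put $A=F'(x_\infty)$. For large $k$, $x_\infty\in\mathcal K(x_k)$, and only finitely many such cones exist. Lemma 3.2 gives $y'\in\mathcal K(x_k)$ with $A(y'-x_\infty)=0$ and
$$e_k:=\|y'-x_k\|=O(r_k+d_k^2).$$
Then $\|F(y')\|\le\frac L2\|y'-x_\infty\|^2\le L(d_k^2+e_k^2)$. By Lemma 3.1(i), a root lies within $L(d_k^2+e_k^2)/\gamma$ of $y'$. Lemma 3.1(ii) now yields
$$\Delta_k\le2\Lambda d_k^2+O(r_k^2+d_k^4)\le\tfrac12\Delta_k+O(r_k^2+\Delta_k^2).$$
Thus $\Delta_k=O(r_k^2)$. By (3.3), $\Delta_k$ eventually decreases geometrically, and $d_k^2\le32\Delta_k$ completes the proof. ∎

### 3.2 The full block with an arbitrary shrinkage parameter

For large $\Lambda$ the preceding argument fails. Without greedy selection, monotonicity of the residual can be used instead.

**Theorem 3.2.** Let $F$ be $(L,\gamma)$-regular, $\lambda\ge0$, $\theta=0$, and $t_k=\alpha/\|F'(x_k)\|^2$ with $\alpha\in(0,2)$. Let $\|F'(x_0)\|\le\Gamma$. There are $r_*,C>0$, depending only on $\lambda,L,\gamma,\Gamma,n,\alpha$, such that the following holds. If $r_0\le r_*$, then $x_k$ converges to a root $x_\infty$, and for $k\ge1$,
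$$\|x_k-x_0\|\le C\sqrt{r_0},\qquad r_k\le\frac Ck,\qquad\|x_k-x_\infty\|\le\frac C{\sqrt k}.$$

*Proof.* The first step is a sufficient decrease estimate of the kind used in [4]. Put $v_k=x_{k+1}-x_k$ and $\mu=(2/\alpha-1)\gamma^2$. Strong convexity gives $\langle x_{k+1}^*-x_k^*,v_k\rangle\ge\|v_k\|^2$, so
$$\|F(x_k)+F'(x_k)v_k\|^2\le r_k^2-\mu\|v_k\|^2.$$
For $0<r_k\le\mu/(2L)$ it follows that
$$r_{k+1}\le r_k-\frac{\mu\|v_k\|^2}{2r_k}+\frac L2\|v_k\|^2\le r_k-\frac{\mu\|v_k\|^2}{4r_k}. \tag{3.4}$$

In the unit ball around $x_0$, the stepsize is at least $t_-=\alpha/(\Gamma+L)^2$. Define
$$C_0=\frac1{2\gamma^2}+\frac{2\lambda\sqrt n}\gamma,\qquad C_1=1+\frac{4C_0}{\kappa t_-},\qquad\varrho=\min\Big\{\frac12,\frac{\kappa\mu}{32LC_1}\Big\},$$
and take $r_*\le\min\{1,\mu/(2L),\kappa\gamma^2/(4L)\}$.

Fix $j$ with $r=r_j>0$, and put $K=\lceil C_1/r\rceil\le2C_1/r$. By (3.4) and the Cauchy-Schwarz inequality,
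$$\|x_k-x_j\|^2\le\frac{8C_1}\mu(r-r_k)\qquad(j\le k\le j+K). \tag{3.5}$$
If these iterates lie in the unit ball around $x_0$, then
$$r_{j+K}\le(1-\varrho)r_j. \tag{3.6}$$
To see this, suppose that (3.6) fails, and take the root $y$ of (3.1) at index $j$. Then $D_j(y)\le C_0r$, and (3.5) gives
$$\tfrac L2\|x_k-y\|^2\le L\Big(\frac{8C_1\varrho r}\mu+\frac{r^2}{\gamma^2}\Big)\le\frac{\kappa r}2\le\kappa r_k\qquad(j\le k\le j+K).$$
Lemma 3.1(iii) then yields $D_{j+K}(y)\le C_0r-K\kappa t_-r^2/4<0$, which is impossible.

Divide the iteration into consecutive windows of this form, starting at $0=j_0<j_1<\cdots$. By (3.5) and (3.6), the displacement in window $i$ is at most $(8C_1r_0/\mu)^{1/2}(1-\varrho)^{i/2}$. For small $r_*$ these bounds sum to less than $1$, so by induction all iterates stay in the ball.

The same sums prove convergence, the bound on $\|x_k-x_0\|$, and $\|x_k-x_\infty\|=O(\sqrt{r_{j_i}})$ for $k\ge j_i$. Finally, if $j_i\le k<j_{i+1}$, then
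$$k\le\sum_{l\le i}\frac{2C_1}{r_{j_l}}\le\frac{2C_1}{\varrho\,r_{j_i}},$$
which gives both rates. ∎

## 4 Lower bound examples

This section shows that the restrictions on $\lambda$ in Theorem 3.1 and on $\theta$ in Theorem 3.2 cannot be removed. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for large $k$.

### 4.1 Rotation under the greedy rule

Identify $\mathbb R^2$ with $\mathbb C$. For a list of vectors $a_1,\dots,a_M$ with $0<|a_j|\le1$, repetitions allowed, define
$$c_j(\psi)=\langle a_j,e^{\mathrm i\psi}\rangle,\qquad H=\max_j|c_j|,\qquad J(\psi)=\{j:\ c_j(\psi)^2\ge\theta H(\psi)^2\},$$
$$E=\sum_{j\in J}c_j^2,\qquad T=-\sum_{j\in J}c_jc_j',\qquad\chi_j=c_j\mathbf 1_{\{j\in J\}}.$$
The functions $H,E,T$ are $\pi$-periodic, and $\chi_j(\psi+\pi)=-\chi_j(\psi)$. All of them are piecewise smooth, with finitely many pieces per period.

If $J$ were constant, then $T=-E'/2$ would have mean zero. The greedy rule allows $T$ to be positive everywhere.

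**Lemma 4.1.** For every $\theta\in(0,1)$ there is a list, containing five pairwise nonparallel vectors, such that $H\ge\frac12$ and $T\ge1$ on $\mathbb R$.

*Proof.* Put $\tau=\sqrt\theta$ and $\beta=\pi/(2N)$, where $N\ge5$ is large. Start with the base vectors $e^{2\mathrm i\beta l}$, $0\le l<N$. For these vectors,
$$H(\psi)=\cos\big(\operatorname{dist}(\psi,2\beta\mathbb Z)\big)\ge\cos\beta.$$
All further vectors will have length at most $\cos\beta$, so $H$ will not change.

For $0<s_1<1<s_2<3$, define a vector $a$ by
$$c(\psi)=\langle a,e^{\mathrm i\psi}\rangle=\tau\big[\cos\psi+w\sin(\psi-\beta s_1)\big],\qquad w=\frac{2\sin\beta\,\sin(\beta(s_2-1))}{\sin(\beta(s_2-s_1))}.$$
The difference $c(\psi)-\tau\cos\psi$ is a positive multiple of $\sin(\psi-\beta s_1)$. The difference $c(\psi)-\tau\cos(\psi-2\beta)$ vanishes at $\beta s_2$ and is positive at $\beta s_1$, so it is a positive multiple of $\sin(\beta s_2-\psi)$. Moreover, $H(\psi)\ge\max\{\cos\psi,\cos(\psi-2\beta)\}$, with equality on $[-\beta,3\beta]$. Hence $c\ge\tau H$ exactly on $[\beta s_1,\beta s_2]+2\pi\mathbb Z$, and $a$ is selected exactly on
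$$[\beta s_1,\beta s_2]+\pi\mathbb Z.$$

Write $a=|a|e^{\mathrm i\beta s}$. Its contribution to $T$ on these arcs is $\frac12|a|^2\sin(2(\psi-\beta s))$. As $\beta\to0$,
$$|a|\to\tau<1,\qquad s\to\frac{2(s_2-1)}{s_2-s_1}.$$
Three choices are used.

| Type | $s_1$ | $s_2$ | $\lim s$ |
|---|---|---|---|
| A | $1/10$ | $26/25$ | $4/47$ |
| B | $1/2$ | $8/7$ | $4/9$ |
| C | $1/10$ | $21/10$ | $11/10$ |

Fix $N$ so large that the three lengths are at most $\cos\beta$ and
$$0<s_A<\tfrac1{10},\qquad0<s_B<\tfrac12,\qquad0<s_C<\tfrac87.$$
Include the rotations of each vector by $2\beta l$, $0\le l<N$.

Whenever a vector of type A or B is selected, its contribution is at least a fixed positive number. The arcs of these two types have union
$$U=[\beta/10,\,8\beta/7]+2\beta\mathbb Z.$$
Outside $U$, the ratio $\psi/\beta$ lies in $(8/7,21/10)$ modulo $2$. Exactly one rotation of type C is then selected. Its contribution is also bounded below by a positive number, because $s_C<8/7$.

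Repeat the vectors of type C often enough to outweigh the base vectors, so that $T\ge1$ outside $U$. Then repeat those of types A and B often enough that $T\ge1$ on $U$. ∎

The next lemma turns rotation into a bound on the dual variables, including the steps at which the block changes.

**Lemma 4.2.** Let $\chi,\omega$ be functions on an interval, with $|\chi|\le1$ and $0<\omega_0\le\omega\le\omega_1$. Suppose that $Q=\chi/\omega$ has variation at most $V$ on every subinterval of length at most $2$, and that $|\int_a^bQ|\le Y$ for all $a,b$. Let points $\psi_0,\dots,\psi_K$ of the interval and numbers $h_k>0$ satisfy
$$\tfrac12\omega_0h_k\le\psi_{k+1}-\psi_k\le1,\qquad|\psi_{k+1}-\psi_k-h_k\omega(\psi_k)|\le Bh_k^2.$$
Then, with $\max\emptyset=0$,
$$\Big|\sum_{k<K}h_k\chi(\psi_k)\Big|\le Y+C\sigma,\qquad\sigma=\sum_{l\in\mathbb Z}\max\{h_k:\ k<K,\ l\le\psi_k<l+1\},$$
where $C$ depends only on $\omega_0,\omega_1,V,B$.

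*Proof.* The hypotheses make $h_k$ and $\psi_{k+1}-\psi_k$ comparable. Since $h_k\chi(\psi_k)=Q(\psi_k)(\psi_{k+1}-\psi_k)+O(h_k^2)$,
$$\Big|h_k\chi(\psi_k)-\int_{\psi_k}^{\psi_{k+1}}Q\Big|\le C'h_k\big(\operatorname{Var}(Q;[\psi_k,\psi_{k+1}])+\psi_{k+1}-\psi_k\big).$$
The intervals with $l\le\psi_k<l+1$ have disjoint interiors and lie in $[l,l+2]$. Their bracketed terms therefore sum to at most $V+2$. Summing over $l$ proves the claim. ∎

### 4.2 Sublinear convergence and instability at a sparse solution

**Example 4.1.** Write $x=(p,z)\in\mathbb R^3\times\mathbb R^M$ and $\mathbf e=(1,1,1)^T/\sqrt3$. Let $P$ be the orthogonal projection onto $\mathbf e^\perp$, identify this plane isometrically with $\mathbb C$, and put $u=Pp$. For $b\in\mathbb R$ define
$$F_0(x)=\langle\mathbf e,p\rangle-\sqrt3,\qquad F_j(x)=g_j(u)+z_j,\qquad g_j(u)=\big\langle a_j,u^2|u|^{2\mathrm ib}\big\rangle, \tag{4.1}$$
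where $1\le j\le M$ and $g_j(0)=0$. Thus $m=M+1$ and $n=m+2$. For $b=0$ the system is quadratic.

The function $g_j$ is $C^1$ and has bounded second derivatives on $\mathbb C\setminus\{0\}$. Also
$$F'F'^T=\operatorname{diag}(1,\ I+g'g'^T)\succeq I.$$
Hence $F$ is $(L,1)$-regular for some $L$. At the root
$$\hat x=(1,1,1,0,\dots,0)^T,$$
the Jacobian has orthonormal rows.

Every root has $p=(1,1,1)^T+u$ and $z=-g(u)$, so $\|p\|_1\ge3$ and $\|p\|^2=3+|u|^2$. Therefore $\hat x$ is the unique solution of (1.2) for every $\lambda\ge0$. For the list of Lemma 4.1, any other root has at least four nonzero entries in $z$. In that case $\hat x$ is also the unique sparsest root.

For $u\ne0$ put $\psi=2\arg u+2b\ln|u|$, so that $g_j(u)=|u|^2c_j(\psi)$. Define
$$\nu=E-bT,\qquad\omega=2(T-b\nu).$$
Given $\varepsilon>0$, call the iterate $x_k$ *balanced* if
$$z_k=0,\qquad0<|u_k|\le\varepsilon,\qquad|F_0(x_k)|\le G_k:=|u_k|^2H(\psi_k).$$

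**Lemma 4.3.** Let $\theta\in[0,1)$, $H\ge\frac12$ and $\omega_0=\inf\omega>0$. Suppose that either $\inf\nu>0$ or $\sup\nu<0$, and put $\lambda_0=2\pi/\omega_0+3$. For every sufficiently small $\varepsilon$ there are $c,C>0$ such that the following holds for all $\lambda\ge\lambda_0$.

Let $x_{k_0}$ be balanced, with $\|z_{k_0}^*\|_\infty\le\lambda/2+1$. Let $K\le\infty$ be the first later index with $|u_K|>\varepsilon$. Then, for $k_0\le k<K$, the iterate $x_k$ is balanced and
$$|u_{k+1}|^{-2}-|u_k|^{-2}\in\begin{cases}[c,C],&\inf\nu>0,\\ [-C,-c],&\sup\nu<0.\end{cases} \tag{4.2}$$

*Proof.* For small $\varepsilon$ and $|u_k|\le\varepsilon$, one has $\|F'(x_k)\|_F^2\le2m$. Together with $F'F'^T\succeq I$ and (2.2), this gives
$$t_-:=\frac{\alpha_-}{2m}\le t_k\le\alpha_+.$$
Put $q=\max\{\sqrt\theta,\,1-t_-,\,\alpha_+-1\}<1$.

Assume that $x_{k_0},\dots,x_k$ are balanced. The largest residual at $x_k$ is $G_k$, so $\mathcal I_k\setminus\{0\}=J(\psi_k)$. The vector $p_k$ is within $O(\varepsilon)$ of $(1,1,1)^T$, and the dual step is $O(\varepsilon^2)$. All three entries therefore stay positive, and $p_{k+1}-p_k=p_{k+1}^*-p_k^*$.

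Differentiation in polar coordinates gives $\nabla g_j=2u\,(c_j+(b+\mathrm i)c_j')$. With $h_k=2t_k|u_k|^2$, the updates are exactly
$$u_{k+1}=u_k\big[1-h_k\nu(\psi_k)+\mathrm ih_kT(\psi_k)\big],\qquad z_{k+1,j}^*=z_{k,j}^*-\tfrac12h_k\chi_j(\psi_k). \tag{4.3}$$
Choose $\arg u_{k+1}$ closest to $\arg u_k$. Then
$$\ln|u_{k+1}|-\ln|u_k|=-h_k\nu(\psi_k)+O(h_k^2),\qquad\psi_{k+1}-\psi_k=h_k\omega(\psi_k)+O(h_k^2). \tag{4.4}$$
In particular, $|u_{k+1}|^{-2}-|u_k|^{-2}=4t_k(\nu(\psi_k)+O(\varepsilon^2))$, which proves (4.2).

Next apply Lemma 4.2 to $Q=\chi_j/\omega$. Since $Q(\psi+\pi)=-Q(\psi)$, one may take $Y=2\pi/\omega_0$. By (4.4), $\ln|u_l|$ is monotone for $k_0\le l\le k$, and its increments are comparable in modulus with those of $\psi_l$. Thus, for some $c'>0$,
$$h_l\le4|u_l|^2\le4\varepsilon^2e^{-c'|\psi_l-\bar\psi|},$$
where $\bar\psi=\psi_{k_0}$ if $\nu>0$, and $\bar\psi=\psi_k$ if $\nu<0$. Consequently $\sigma=O(\varepsilon^2)$, uniformly in $k$. For small $\varepsilon$, (4.3) gives
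$$\|z_{k+1}^*\|_\infty\le\frac\lambda2+1+\frac{Y+1}2\le\lambda,$$
and hence $z_{k+1}=0$.

Finally, if $0\in\mathcal I_k$, then $F_0$ is multiplied by $1-t_k$. Otherwise it is unchanged and has modulus below $\sqrt\theta\,G_k$. In both cases $|F_0(x_{k+1})|\le qG_k$. Since $H$ is Lipschitz and at least $\frac12$, one has $G_{k+1}/G_k=1+O(\varepsilon^2)\ge q$. So $x_{k+1}$ is balanced unless $|u_{k+1}|>\varepsilon$. ∎

For the greedy rule, a balanced iterate is reached from every point of the set
$$\mathcal U=\{(p^*,z^*):\ 0<|Pp^*|\le\varepsilon/2,\ \|z^*\|_\infty\le\lambda/2\}.$$
Apart from a subspace of codimension two, $\mathcal U$ contains a neighbourhood of the origin and a neighbourhood of the subgradient $(1+\lambda)\hat x\in\partial\varphi(\hat x)$.

**Lemma 4.4.** Let $\theta\in(0,1)$, $H\ge\frac12$ and $\lambda\ge2$. If $\varepsilon$ is small enough, independently of $\lambda$, then every $x_0^*\in\mathcal U$ leads to a balanced iterate $x_{k_0}$ with $|u_{k_0}|\le2|Pp_0^*|$ and $\|z_{k_0}^*\|_\infty\le\lambda/2+1$.

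*Proof.* Put $v=Pp_0^*$, and let $t_-,q$ be as above. While $\mathcal I_k=\{0\}$, one has $z_k^*=z_0^*$ and $p_k^*=s_k\mathbf e+v$. The identity $|Pp|^2=\frac13\sum_{i<l}(p_i-p_l)^2$ shows that $|u_k|\le|v|$, so $t_k\in[t_-,\alpha_+]$. Moreover,
$$s_{k+1}=s_k-t_kf(s_k),\qquad f(s)=\langle\mathbf e,S_\lambda(s\mathbf e+v)\rangle-\sqrt3.$$
The function $f$ is nondecreasing and $1$-Lipschitz, and it equals $s-\bar s$ near $\bar s=\sqrt3(1+\lambda)$. Thus $f(s)/(s-\bar s)$ is at most $1$ and is bounded away from zero on bounded sets. If this phase never ended, then $s_k\to\bar s$, so that $F_0(x_k)\to0$ and $u_k\to v\neq0$. This contradicts $\mathcal I_k=\{0\}$.

At the first index where some $j\ge1$ is selected, $|F_0|\le|v|^2/\sqrt\theta$. Hence $p$ is close to $(1,1,1)^T$, and $u=v$. From then on, while $|F_0(x_k)|>G_k$, equation $0$ is selected and $|F_0|$ shrinks by a factor at most $q$. Each such step changes $u$ by $O(|u|^3)$ and $z^*$ by $O(|u|^2)$.

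As long as $|v|/2\le|u_k|\le2|v|$, one has $G_k\ge|v|^2/8$. At most $\lceil\ln(8/\sqrt\theta)/\ln(1/q)\rceil$ such steps can therefore occur. For small $\varepsilon$, this many steps keep $|u_k|$ in the stated range, keep $p_k$ positive, and change $z^*$ by at most $1$ in the maximum norm. ∎

The lower bounds now follow from three choices of $b$. In the next two theorems, $\lambda_0$ depends only on $\theta$, and $\varepsilon$ depends only on $\theta$ and $\alpha_\pm$.

**Theorem 4.1.** Let $\theta\in(0,1)$, and let $F$ be the quadratic system (4.1) with $b=0$ and the list of Lemma 4.1. There are $\lambda_0,\varepsilon>0$ such that, for every $\lambda\ge\lambda_0$, every $x_0^*\in\mathcal U$ and all stepsizes satisfying (2.2),
$$\|x_k-\hat x\|\asymp k^{-1/2},\qquad\|F(x_k)\|\asymp k^{-1}.$$

*Proof.* Here $\nu=E\ge H^2\ge\frac14$ and $\omega=2T\ge2$. By Lemmas 4.3 and 4.4, all late iterates are balanced and $|u_k|^{-2}\asymp k$. For balanced iterates, $\|x_k-\hat x\|^2=|u_k|^2+F_0(x_k)^2\asymp|u_k|^2$ and $r_k\asymp|u_k|^2$. ∎

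By Theorem 3.1, the method is locally linearly convergent on this same system when $\lambda$ is small. The loss of the linear rate is thus caused by increasing $\lambda$.

**Theorem 4.2.** Let $\theta\in(0,1)$, and let $F$ be the $C^{1,1}$ system (4.1) with $b=M+1$ and the list of Lemma 4.1. There are $\lambda_0,\varepsilon>0$ such that, for every $\lambda\ge\lambda_0$, every $x_0^*\in\mathcal U$ and all stepsizes satisfying (2.2), there are indices $k_0<K$ with
$$\|x_{k_0}-\hat x\|\le3|Pp_0^*|,\qquad\|x_K-\hat x\|>\varepsilon.$$
In particular, for almost every $x_0^*$ near $(1+\lambda)\hat x$, the iterates leave a fixed ball around $\hat x$.

*Proof.* Since $E\le M$ and $T\ge1$, one has $\nu\le-1$ and $\omega\ge2$. Lemma 4.4 supplies $k_0$, and $\|x_{k_0}-\hat x\|^2\le(1+\varepsilon^2)|u_{k_0}|^2$. By (4.2), the positive quantity $|u_k|^{-2}$ decreases by at least $c$ per step until $|u_K|>\varepsilon$. So $K$ is finite, and $\|x_K-\hat x\|\ge|u_K|$. ∎

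**Theorem 4.3.** Let $\theta=0$, and let $F$ be the $C^{1,1}$ system (4.1) with $M=2$, $a_1=1$, $a_2=\mathrm i$ and $b=-1$. Let $\lambda\ge\pi+3$, and let $x_0^*=(1+\lambda)\hat x+(u_0,0)$, where $u_0\in\mathbf e^\perp\setminus\{0\}$ is sufficiently small. Then, for all stepsizes satisfying (2.2), $\|x_k-\hat x\|\asymp k^{-1/2}$ and $r_k\asymp k^{-1}$. Hence both exponents in Theorem 3.2 are sharp.

*Proof.* Here $E=1$, $T=0$, $\nu=1$, $\omega=2$ and $H\ge1/\sqrt2$. The point $x_0$ is balanced and $z_0^*=0$. Apply Lemma 4.3 as in the proof of Theorem 4.1. ∎

### 4.3 Divergence from arbitrarily small residuals

Theorem 4.2 does not describe the iterates after they leave the ball. The last example is real analytic, and its iterates do not converge at all.

**Example 4.2.** Take the list of Lemma 4.1. For $x=(u,z)\in\mathbb R\times\mathbb R^M$ define
$$F_j(x)=g_j(u)+z_j,\qquad g_j(u)=\frac{c_j(\sinh u)}{\cosh^2u},\qquad1\le j\le M. \tag{4.5}$$
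The derivatives $g_j'$ and $g_j''$ are bounded on $\mathbb R$. Hence $F$ is $(L,1)$-regular and $F'$ is bounded.

**Theorem 4.4.** Let $\theta\in(0,1)$, and let $F$ be given by (4.5). There are $\lambda_0,u_*>0$, depending only on $\theta$, with the following property. Let $\lambda\ge\lambda_0$ and $x_0^*=(u_0+\lambda,z_0^*)$, where $u_0\ge u_*$ and $\|z_0^*\|_\infty\le\lambda/2$. Then $\|F(x_0)\|\le\sqrt M/\cosh^2u_0$, but for all stepsizes satisfying (2.2),
$$\|x_k\|=\tfrac13\ln k+O(1)\qquad(k\to\infty).$$

*Proof.* Since $F'$ is bounded and $F'F'^T\succeq I$, one has $t_k\in[t_-,2]$ for some $t_->0$. For $\psi\ge0$ put
$$\omega(\psi)=T(\psi)+\frac{2\psi}{1+\psi^2}E(\psi)\ge1,$$
and let $\psi_k=\sinh u_k$ and $h_k=t_k/(1+\psi_k^2)$.

As long as $z_k=0$ and $u_k\ge u_*$, the block is $J(\psi_k)$. Differentiating (4.5) gives $\sum_{j\in J}g_jg_j'=-\omega/\cosh^3u$. Therefore
$$u_{k+1}=u_k+\frac{h_k\omega(\psi_k)}{\cosh u_k},\qquad z_{k+1,j}^*=z_{k,j}^*-h_k\chi_j(\psi_k),$$
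and
$$\psi_{k+1}-\psi_k=h_k\omega(\psi_k)+O(h_k^2). \tag{4.6}$$

The function $Q=\chi_j/\omega$ is bounded and has uniformly bounded variation on intervals of length $2$. By the periodicity of $E$ and $T$,
$$Q(\psi)+Q(\psi+\pi)=O\big((1+\psi^2)^{-1}\big).$$
The identity
$$2\int_a^bQ=\int_a^b\big(Q(\psi)+Q(\psi+\pi)\big)\,d\psi+\int_a^{a+\pi}Q-\int_b^{b+\pi}Q$$
then gives $|\int_a^bQ|\le Y$ for all $a,b\ge0$ and all $j$, with $Y$ depending only on $\theta$.

For large $u_*$, Lemma 4.2 applies with $\sigma\le\sum_{l\ge\lfloor\sinh u_*\rfloor}2/(1+l^2)$, and it yields $\|z_{k+1}^*-z_0^*\|_\infty\le Y+1$. Take $\lambda_0=2(Y+1)$. By induction, $z_k=0$ and $u_k\ge u_*$ for all $k$. By (4.6), $\psi_{k+1}^3-\psi_k^3$ lies between two positive constants. Hence $\sinh u_k\asymp k^{1/3}$. ∎

For large $u_0$, Theorems 3.1 and 3.2 apply at the same point $x_0$. Convergence is therefore restored either by making $\lambda$ small or by using all equations with a constant stepsize.

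## 5 Conclusions

For the penalty (1.2), the linear convergence theory of the averaging block nonlinear Bregman-Kaczmarz method extends to regular underdetermined systems with small initial residual when $\lambda L\sqrt{mn}/\gamma$ is small. It cannot be extended to all $\lambda$ for any threshold in $(0,1)$ and any stepsize rule satisfying (2.2). The rate can fall to $k^{-1/2}$ on quadratic equations, and stability and convergence can fail on more general regular systems. The full-block method with a constant stepsize remains stable, with worst-case error of exact order $k^{-1/2}$.

The examples are worst-case constructions, and the size of the list in Lemma 4.1 depends on $\theta$. In Example 4.1, the Jacobian columns on the support of $\hat x$ are linearly dependent at $\hat x$. The results therefore do not conflict with the overdetermined random experiments of [13]. It remains open whether the factor $\sqrt{mn}$ in Theorem 3.1 is necessary, whether instability can occur on a quadratic system, and what happens for large $\lambda$ under the maximum residual rule $\theta=1$.
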